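\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{lemmaA}{Lemma A}

\def\fro{{\scriptscriptstyle \mathrm{F}}}
\def\xb{{\mathbf x}} \def\zb{{\mathbf z}} \def\bb{{\mathbf b}}
\def\wb{{\mathbf w}} \def\eb{{\mathbf e}} \def\ub{{\mathbf u}}
\def\gb{{\mathbf g}} \def\sv{{\mathbf s}}
\def\Ab{{\mathbf A}} \def\Gb{{\mathbf G}}
\def\lambdab{{\boldsymbol\lambda}} \def\mub{{\boldsymbol\mu}}
\def\deltab{{\boldsymbol\delta}}
\def\hlb{{\hat{\lambdab}}} \def\hxb{{\hat{\xb}}} \def\hAb{{\hat{\Ab}}}
\def\Real{{\mathbb R}} \def\Exp{{\mathbb E}}
\def\Acal{\mathcal A} \def\Ecal{\mathcal E} \def\Lcal{\mathcal L}
\def\Pcal{\mathcal P} \def\Qcal{\mathcal Q} \def\Rcal{\mathcal R}
\def\Scal{\mathcal S} \def\Xcal{\mathcal X}
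\def\defin{\triangleq}

\title{A short proof of the regret guarantees\\
for non-additive long-term constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the online maximization of a sum of rewards minus a convex penalty
on the average constraint residual. \citet{Jenatton2016} bounded the dynamic
regret of a primal-dual algorithm for this problem by dualizing an auxiliary
program over sequences of multipliers and inverting a tridiagonal matrix. We
prove their theorem without either step, from two elementary inequalities that
are both derived in full. The algorithm and its step sizes are unchanged, and
every constant is matched or improved. The proof applies to any comparator
sequence, and it needs neither concave rewards nor convex action sets, as those
authors conjectured.
\end{abstract}

\section{Introduction}

In online optimization, a player picks actions $\xb_1,\dots,\xb_T$ one at a
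time and is compared with a benchmark chosen in hindsight. For objectives that
add up over the rounds, the projected subgradient method has short and well-known
analyses. \citet{Zinkevich2003} treats fixed and moving benchmarks,
\citet{Hazan2007} obtain logarithmic regret under strong convexity, and
\citet{Hall2013} allow the benchmark to follow a dynamical model.

\textit{Long-term constraints} \citep{Mahdavi2012}, such as the budget of an
advertising campaign, tie the rounds together. \citet{Agrawal2015} decouple them
by Fenchel conjugacy when the inputs are stochastic. \citet{Jenatton2016} use
the same linearization for arbitrary inputs, in the \textit{1-lookahead} setting
where each reward function is seen before the action is chosen. Their main
theorem compares the player with the best sequence of actions. Related models
have been studied since. \citet{Balseiro2021} handle hard budgets and non-concave
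rewards, with regret bounds for i.i.d.\ inputs and competitive ratios for
adversarial ones. \citet{SiSalem2022} optimize the fairness of time-averaged
utilities against a fixed benchmark, and measure non-stationarity by centering
the utilities of that benchmark at their time average.

The only proof of the theorem of \citet{Jenatton2016} that we know of is the
original one. Most of its work goes into the error caused by using a different
multiplier in each round. This error is maximized over all multiplier sequences
of bounded total variation, and the resulting program is dualized (their
Lemma~2). A dual solution is then evaluated through Kronecker products and the
explicit inverse of a tridiagonal matrix (their Lemma~3). Two separate regret
bounds are also required, one of them imported from \citet{Hall2013}.

Closest to our argument is the work of \citet{Braverman2025} on bandits with a
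single budget. In the proof of their main theorem, they sum by parts to pair a
slowly moving scalar multiplier with the partial sums of a spending pattern. We
use that device too. Their problem has no general convex penalty and no
estimated constraint matrices, and their result does not include the theorem
considered here.

\paragraph{Contributions.} We replace the auxiliary program, its dual and all
the matrix computations by a two-step argument: apply the Fenchel--Young
inequality in every round at the \textit{mean} residual of the comparator, and
sum by parts (Lemma~\ref{lem:drift}). The two remaining terms of the regret are
instances of one telescoping inequality (Lemma~\ref{lem:opsm}), which merges the
classical arguments of \citet{Zinkevich2003} and \citet{Hazan2007}. The theorem
is then a chain of three inequalities. The tools are standard, and what we
contribute is the shorter route. No regret bound or lemma from earlier work is
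assumed.

\section{Problem statement}

We keep the model and the notation of \citet{Jenatton2016}. Round $t$ comes with
an action set $\Xcal_t\subseteq\Real^d$, a reward function $f_t$, a matrix
$\Ab_t\in\Acal\subseteq\Real^{m\times d}$ and a vector $\bb_t\in\Real^m$. The
player sees $\Xcal_t$, $f_t$ and $\bb_t$, plays $\hxb_t\in\Xcal_t$, and only then
sees $\Ab_t$. Given a penalty $\Ecal$, a sequence of actions $\xb_t\in\Xcal_t$
has the value
\begin{equation}\label{eq:primal}
\Pcal(\xb_1,\dots,\xb_T)\defin\frac1T\sum_{t=1}^T f_t(\xb_t)-\Ecal(\bar\eb),
\qquad\text{where}\quad
\eb_t\defin\Ab_t\xb_t-\bb_t,\quad
\bar\eb\defin\frac1T\sum_{t=1}^T\eb_t .
\end{equation}
We write $\Pcal^\star$ for the optimal value. The non-stationarity of the
residuals $\eb_t$ is measured by
\begin{equation}\label{eq:psi}
\Psi_t\defin\bigg\|\frac{T-t}{T}\sum_{j=1}^t\eb_j
-\frac tT\sum_{j=t+1}^T\eb_j\bigg\|_2
\qquad\text{and}\qquad
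M_\eb\defin\max_{1\le t\le T-1}\Psi_t,
\end{equation}
with $M_\eb=0$ if $T=1$. That of the matrices is measured by
$V\defin\sum_{t=1}^{T-1}\|\Ab_t-\Ab_{t+1}\|_\fro$.

We will bound the regret by $\Rcal_T+\Scal_\eb+\Scal_\Ab$. The term $\Rcal_T$
pays for learning the multiplier (Section~\ref{sec:lagrangian}), $\Scal_\eb$ for
letting it move (Section~\ref{sec:drift}), and $\Scal_\Ab$ for acting before
$\Ab_t$ is known (Section~\ref{sec:matrices}).

\section{Analysis}

This section takes the three terms in turn and then states the theorem. All
proofs are in the Appendix.

\subsection{Lagrangian formulation and projected subgradient steps}
\label{sec:lagrangian}

Let $\Ecal^\star(\lambdab)\defin\sup_\zb\{\lambdab^\top\zb-\Ecal(\zb)\}$ be the
Fenchel conjugate of $\Ecal$, and let $\Lambda$ be the convex set on which it is
finite. The Lagrangian of round $t$ is
\[
\Lcal_t(\xb,\lambdab)\defin
f_t(\xb)-\lambdab^\top(\Ab_t\xb-\bb_t)+\Ecal^\star(\lambdab),
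\]
and $\hat\Lcal_t$ is the same expression with an estimate $\hAb_t$ in place of
$\Ab_t$. Algorithm~\ref{alg:main} is Algorithm~2 of \citet{Jenatton2016}, with
$\Pi$ denoting Euclidean projection.

\begin{algorithm}[t]
\caption{The primal-dual method of \citet{Jenatton2016}}
\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $\hlb_1\in\Lambda$, $\hAb_1\in\Acal$, step sizes
$\eta_t,\nu_t$
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Play a maximizer $\hxb_t$ of $\hat\Lcal_t(\cdot,\hlb_t)$ over $\Xcal_t$,
then observe $\Ab_t$
\STATE Set $\hlb_{t+1}=\Pi_\Lambda[\hlb_t-\eta_t\gb_t]$, with $\gb_t$ a
subgradient of $\Lcal_t(\hxb_t,\cdot)$ at $\hlb_t$
\STATE Set $\hAb_{t+1}=\Pi_\Acal[\hAb_t-\nu_t\Gb_t]$, with $\Gb_t$ a
subgradient of $\Ab\mapsto\|\Ab-\Ab_t\|_\fro$ at $\hAb_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The assumptions are numbered as in that paper.
\begin{description}
\item[(A1)] $\Ecal$ is closed, proper and convex.
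\item[(A2)] $\Lambda$ is compact, and
$R_\lambda\defin\max_{\lambdab\in\Lambda}\|\lambdab\|_2$.
\item[(A3)] Each $f_t$ is finite on $\Xcal_t$, and $\|\xb\|_2\le R_x$ for all
$\xb\in\Xcal_t$.
\item[(A4)] The maximizers $\hxb_t$ required by the algorithm are available.
\item[(A5)] The subgradients $\gb_t$ exist and satisfy $\|\gb_t\|_2\le G$, for
some $G>0$.
\item[(A6)] $\Acal$ is convex, bounded and closed (so that $\Pi_\Acal$ is
defined), and $R_A\defin\max_{\Ab\in\Acal}\|\Ab\|_\fro$.
\end{description}
The original \textbf{(A3)} also asks for concave $f_t$ and compact convex
$\Xcal_t$, which we will not need. Faster rates hold under one more, optional,
assumption.
\begin{description}
\item[(A7)] $\Ecal$ has an $L$-Lipschitz gradient on its domain, for some $L>0$.
\end{description}

A closed proper convex function is the conjugate of its conjugate
\citep[Theorem~12.2]{Rockafellar1970}, that is,
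\begin{equation}\label{eq:fenchel}
\Ecal(\zb)=\sup_{\lambdab\in\Lambda}
\big\{\lambdab^\top\zb-\Ecal^\star(\lambdab)\big\},
\qquad\text{and hence}\qquad
\Pcal(\xb_1,\dots,\xb_T)=\inf_{\lambdab\in\Lambda}
\frac1T\sum_{t=1}^T\Lcal_t(\xb_t,\lambdab).
\end{equation}
Note that $\Ecal$ is finite everywhere, since it is finite somewhere and is a
supremum of $R_\lambda$-Lipschitz functions.

Both updates of the algorithm are covered by the next lemma.

\begin{lemma}\label{lem:opsm}
Let $\Qcal$ be a closed convex set of diameter at most $D$ in a Euclidean space.
Let $\wb_1\in\Qcal$ and $\wb_{t+1}=\Pi_\Qcal[\wb_t-\gamma_t\gb_t]$, with
$\gamma_t>0$ and $\|\gb_t\|\le B$. Set $1/\gamma_0\defin0$. Suppose that
$\kappa\ge0$ and the functions $h_t:\Qcal\to\Real$ satisfy, for all $t\le T$ and
$\ub\in\Qcal$,
\begin{equation}\label{eq:hyp}
\frac1{\gamma_t}-\frac1{\gamma_{t-1}}\ge\kappa
\qquad\text{and}\qquad
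h_t(\wb_t)-h_t(\ub)\le
\langle\gb_t,\wb_t-\ub\rangle-\frac\kappa2\|\wb_t-\ub\|^2 .
\end{equation}
Then, for all $\ub_1,\dots,\ub_T\in\Qcal$,
\[
\sum_{t=1}^T\big[h_t(\wb_t)-h_t(\ub_t)\big]\le
\frac{D^2}{2}\Big(\frac1{\gamma_T}-\kappa T\Big)
+\frac{D}{\gamma_T}\sum_{t=1}^{T-1}\|\ub_{t+1}-\ub_t\|
+\frac{B^2}{2}\sum_{t=1}^T\gamma_t .
\]
\end{lemma}

We first apply it to the dual update,\footnote{We take $R_\lambda,R_A>0$ when
applying Lemma~\ref{lem:opsm}. If $R_\lambda=0$, the left-hand side of
\eqref{eq:dual} is zero, and if $R_A=0$, so is that of \eqref{eq:tracking}.}
with $h_t=\Lcal_t(\hxb_t,\cdot)$, $D=2R_\lambda$, $B=G$, $\gamma_t=\eta_t$ and a
constant $\ub_t=\lambdab$. The middle term vanishes, and we get
\begin{equation}\label{eq:dual}
\frac1T\sum_{t=1}^T\big[\Lcal_t(\hxb_t,\hlb_t)-\Lcal_t(\hxb_t,\lambdab)\big]
\le\Rcal_T\qquad\text{for all }\lambdab\in\Lambda,
\end{equation}
with the following values of $\Rcal_T$.
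\begin{itemize}
\item In general, take $\kappa=0$ and $\eta_t=2R_\lambda/(G\sqrt T)$. The first
and last terms both equal $R_\lambda G\sqrt T$, which gives
$\Rcal_T=2R_\lambda G/\sqrt T$.
\item Under \textbf{(A7)}, $\Ecal^\star$ is $1/L$-strongly convex (a textbook
fact, reproved as Lemma~A), and $h_t-\Ecal^\star$ is affine. We may thus take
$\kappa=1/L$ and $\eta_t=L/t$. The first term vanishes, and
$\sum_{t\le T}1/t\le\log(eT)$ gives $\Rcal_T=LG^2\log(eT)/(2T)$.
\end{itemize}

\subsection{Controlling the drift of the dual variables}\label{sec:drift}

By \eqref{eq:fenchel}, any \textit{fixed} multiplier gives an upper bound on
$\Pcal$. The key lemma says that a moving multiplier does too, at the price of
$\Psi_t/T$ per unit of movement after round $t$.

\begin{lemma}\label{lem:drift}
Let $\xb_t\in\Xcal_t$ and $\lambdab_t\in\Lambda$ be arbitrary, and define
$\Psi_t$ by \eqref{eq:primal} and \eqref{eq:psi}. Then
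\[
\Pcal(\xb_1,\dots,\xb_T)\le
\frac1T\sum_{t=1}^T\Lcal_t(\xb_t,\lambdab_t)
+\frac1T\sum_{t=1}^{T-1}\Psi_t\,\|\lambdab_t-\lambdab_{t+1}\|_2 .
\]
\end{lemma}

Projections are non-expansive, so the multipliers of the algorithm satisfy
$\|\hlb_t-\hlb_{t+1}\|_2\le G\eta_t$. For them, the last term is at most
\begin{equation}\label{eq:se}
\frac GT\sum_{t=1}^{T-1}\eta_t\Psi_t
\le\frac{GM_\eb}{T}\sum_{t=1}^T\eta_t
\le\Scal_\eb\defin
\begin{cases}
2R_\lambda M_\eb/\sqrt T&\text{if }\eta_t=2R_\lambda/(G\sqrt T),\\
LGM_\eb\log(eT)/T&\text{if }\eta_t=L/t.
\end{cases}
\end{equation}

\subsection{Tracking the matrices $\Ab_t$}\label{sec:matrices}

We apply Lemma~\ref{lem:opsm} a second time, to the matrix update. Take
$h_t(\Ab)=\|\Ab-\Ab_t\|_\fro$, whose subgradients have norm at most $B=1$, and
$\ub_t=\Ab_t$, so that $h_t(\ub_t)=0$. With $D=2R_A$, $\kappa=0$ and
$\gamma_t=\nu_t=R_A/\sqrt t$, and since $\sum_{t\le T}1/\sqrt t\le2\sqrt T$, the
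lemma reads
\begin{equation}\label{eq:tracking}
\sum_{t=1}^T\|\hAb_t-\Ab_t\|_\fro
\le2R_A\sqrt T+2V\sqrt T+R_A\sqrt T=(3R_A+2V)\sqrt T .
\end{equation}

\subsection{Main result and discussion}

\begin{theorem}\label{thm:main}
Assume \textbf{(A1)}--\textbf{(A6)}, and run Algorithm~\ref{alg:main} with
$\eta_t=2R_\lambda/(G\sqrt T)$ and $\nu_t=R_A/\sqrt t$. For every sequence
$\xb_t\in\Xcal_t$, with $M_\eb$ computed from its residuals,
\[
\Pcal(\xb_1,\dots,\xb_T)-\Pcal(\hxb_1,\dots,\hxb_T)
\le\Rcal_T+\Scal_\eb+\Scal_\Ab,
\]
where
\[
\Rcal_T=\frac{2R_\lambda G}{\sqrt T},\qquad
\Scal_\eb=M_\eb\frac{2R_\lambda}{\sqrt T},\qquad
\Scal_\Ab=\frac{6R_\lambda R_x}{\sqrt T}
\bigg[R_A+\frac23\sum_{t=1}^{T-1}\|\Ab_t-\Ab_{t+1}\|_\fro\bigg].
\]
If \textbf{(A7)} also holds and $\eta_t=L/t$, the bound is valid with the same
$\Scal_\Ab$ and with
\[
\Rcal_T=\frac{LG^2}{2T}\log(eT),\qquad
\Scal_\eb=M_\eb\frac{LG\log(eT)}{T}.
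\]
\end{theorem}

For an optimal sequence $\xb_t=\xb_t^\star$, the left-hand side is
$\Pcal^\star-\Pcal(\hxb_1,\dots,\hxb_T)$. This gives both parts of Theorem~1 of
\citet{Jenatton2016}, whose $\Scal_\Ab$ has the factor $1$ in place of $2/3$. If
$\Ab_t$ is known in advance and used as $\hAb_t$, the same proof gives
$\Scal_\Ab=0$. The remarks below are not needed for the proof.

\medskip\noindent
\textbf{Relation to the original proof:} Lemma~\ref{lem:drift} rests on the
centered partial sums $\sv_t=\sum_{j\le t}(\eb_j-\bar\eb)$. These are exactly the
blocks of the dual vector that \citet{Jenatton2016} compute by matrix inversion.
Our lemma holds for every multiplier sequence, so it also implies their bound on
the worst sequence of given total variation (their Lemma~3). We do not derive
their exact formula for that worst case (their Lemma~2), because the theorem
does not need it.

\medskip\noindent
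\textbf{Non-convex problems and inexact maximization:} Under
\textbf{(A3)}--\textbf{(A4)} as stated here, the rewards may be non-concave and
the actions discrete. This confirms the conjecture in Section~3.4 of
\citet{Jenatton2016}, in line with what \citet{Balseiro2021} show for their own
guarantees. Moreover, the optimality of $\hxb_t$ is used only in
\eqref{eq:oracle} below. If $\hxb_t$ misses the maximum by $\varepsilon_t$, the
bound therefore grows by $\frac1T\sum_t\varepsilon_t$.

\medskip\noindent
\textbf{Random residuals:} The proof allows the left-hand side of \eqref{eq:se}
in place of $\Scal_\eb$, and this quantity involves no maximum over $t$. Suppose
that the $\eb_t$ are pairwise uncorrelated with a common mean $\mub$, that
$\Exp\|\eb_t-\mub\|_2^2\le m\sigma^2$, and that $G$ is deterministic. Expanding
the square in \eqref{eq:psi} gives
$\Exp\Psi_t^2\le m\sigma^2t(T-t)/T\le m\sigma^2t$. For $\eta_t=L/t$, the
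left-hand side of \eqref{eq:se} then has expectation at most
$2LG\sigma\sqrt{m/T}$. Going through $M_\eb$ and the sub-Gaussian estimate of
\citet[Lemma~4]{Jenatton2016} costs an extra factor of order $\log^{3/2}T$.

\section{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{lem:opsm}}
\begin{proof}
Set $\ub_{T+1}=\ub_T$, and write $d_t=\|\wb_t-\ub_t\|$,
$r_t=\|\wb_{t+1}-\ub_t\|$ and $v_t=\|\ub_{t+1}-\ub_t\|$. Non-expansiveness of
the projection and the triangle inequality give, respectively,
\[
r_t^2\le d_t^2-2\gamma_t\langle\gb_t,\wb_t-\ub_t\rangle+\gamma_t^2B^2
\qquad\text{and}\qquad
d_{t+1}^2-r_t^2=(d_{t+1}+r_t)(d_{t+1}-r_t)\le2Dv_t .
\]
Add these, divide by $2\gamma_t$ and use \eqref{eq:hyp}:
\[
h_t(\wb_t)-h_t(\ub_t)\le
\frac{d_t^2-d_{t+1}^2}{2\gamma_t}-\frac\kappa2d_t^2
+\frac{Dv_t}{\gamma_t}+\frac{B^2\gamma_t}{2}.
\]
Now sum over $t$ and drop the term $-d_{T+1}^2/(2\gamma_T)$. For $t\le T$, the
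coefficient of $d_t^2$ is $\frac12(1/\gamma_t-1/\gamma_{t-1}-\kappa)\ge0$, and
these coefficients add up to $\frac12(1/\gamma_T-\kappa T)$. The claim follows
from $d_t\le D$, $1/\gamma_t\le1/\gamma_T$ and $v_T=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift}}
\begin{proof}
Let $\sv_t=\sum_{j=1}^t(\eb_j-\bar\eb)$. Then $\sv_0=\sv_T=\mathbf 0$, and
substituting the definition of $\bar\eb$ shows that $\|\sv_t\|_2=\Psi_t$. The
definition of $\Ecal^\star$ gives
$-\Ecal(\bar\eb)\le-\lambdab_t^\top\bar\eb+\Ecal^\star(\lambdab_t)$, so
\[
f_t(\xb_t)-\Ecal(\bar\eb)
\le\Lcal_t(\xb_t,\lambdab_t)+\lambdab_t^\top(\eb_t-\bar\eb)
=\Lcal_t(\xb_t,\lambdab_t)+\lambdab_t^\top(\sv_t-\sv_{t-1}).
\]
Average over $t$. The left-hand side becomes $\Pcal(\xb_1,\dots,\xb_T)$, and by
summation by parts and Cauchy--Schwarz,
\[
\sum_{t=1}^T\lambdab_t^\top(\sv_t-\sv_{t-1})
=\sum_{t=1}^{T-1}(\lambdab_t-\lambdab_{t+1})^\top\sv_t
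\le\sum_{t=1}^{T-1}\Psi_t\,\|\lambdab_t-\lambdab_{t+1}\|_2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We pass from $\xb_t$ to $\hxb_t$ as in the original proof. We have
$\Lcal_t(\xb,\hlb_t)=\hat\Lcal_t(\xb,\hlb_t)+\hlb_t^\top(\hAb_t-\Ab_t)\xb$, and
$\hxb_t$ maximizes $\hat\Lcal_t(\cdot,\hlb_t)$. Hence
\begin{equation}\label{eq:oracle}
\Lcal_t(\xb_t,\hlb_t)-\Lcal_t(\hxb_t,\hlb_t)
\le\hlb_t^\top(\hAb_t-\Ab_t)(\xb_t-\hxb_t)
\le2R_\lambda R_x\|\hAb_t-\Ab_t\|_\fro .
\end{equation}
By \eqref{eq:tracking}, the right-hand side averages to at most
$2R_\lambda R_x(3R_A+2V)/\sqrt T=\Scal_\Ab$. In either case of the theorem, we
thus have for every $\lambdab\in\Lambda$
\begin{align*}
\Pcal(\xb_1,\dots,\xb_T)
&\le\frac1T\sum_{t=1}^T\Lcal_t(\xb_t,\hlb_t)+\Scal_\eb
&&\text{by Lemma~\ref{lem:drift} and \eqref{eq:se},}\\
&\le\frac1T\sum_{t=1}^T\Lcal_t(\hxb_t,\hlb_t)+\Scal_\eb+\Scal_\Ab
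&&\text{by \eqref{eq:oracle},}\\
&\le\frac1T\sum_{t=1}^T\Lcal_t(\hxb_t,\lambdab)+\Scal_\eb+\Scal_\Ab+\Rcal_T
&&\text{by \eqref{eq:dual}.}
\end{align*}
By \eqref{eq:fenchel}, the infimum over $\lambdab$ of the last average is
$\Pcal(\hxb_1,\dots,\hxb_T)$.
\end{proof}

\section{Appendix: Technical lemma}

The following classical fact is needed only under \textbf{(A7)}.
\citet{Jenatton2016} use it without proof, and we include one for completeness.

\begin{lemmaA}
Assume \textbf{(A1)}, \textbf{(A2)} and \textbf{(A7)}, and let $\zb$ be a
subgradient of $\Ecal^\star$ at $\lambdab\in\Lambda$. For all $\mub\in\Lambda$,
\[
\Ecal^\star(\mub)\ge\Ecal^\star(\lambdab)+\zb^\top(\mub-\lambdab)
+\frac1{2L}\|\mub-\lambdab\|_2^2 .
\]
\end{lemmaA}
\begin{proof}
The hypothesis says that $\lambdab$ attains the supremum in \eqref{eq:fenchel}.
The affine minorant $\wb\mapsto\lambdab^\top\wb-\Ecal^\star(\lambdab)$ therefore
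touches $\Ecal$ at $\zb$, and is its tangent there. As $\nabla\Ecal$ is
$L$-Lipschitz on $\Real^m$, we get
$\Ecal(\zb+\deltab)\le\lambdab^\top(\zb+\deltab)-\Ecal^\star(\lambdab)
+\frac L2\|\deltab\|_2^2$ for all $\deltab$. Hence
\[
\Ecal^\star(\mub)\ge\mub^\top(\zb+\deltab)-\Ecal(\zb+\deltab)
\ge\Ecal^\star(\lambdab)+(\mub-\lambdab)^\top(\zb+\deltab)
-\frac L2\|\deltab\|_2^2 ,
\]
and we choose $\deltab=(\mub-\lambdab)/L$.
\end{proof}

\end{document}
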